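\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Local to Global MDL: Predictive Coding Learns\\ Hierarchies of Any Depth Without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding (PC) has been proposed as a local route to minimum description length (MDL), but local descent promises only a local optimum. We give a condition on the data under which local optimality implies global optimality at every depth. The data are unlabeled pairs of views, and each hidden unit of the source is \emph{persistent}. This holds, for example, if the two views share the value of one random, unobserved unit. We prove two results. First, the two-part code of deep threshold networks has no spurious local optima of moderate size: a model that no four-layer block can shorten is nearly as good as every persistent network, however deep. Second, for gates of bounded degree and pair distributions of polynomial rank, one layerwise PC sweep learns a linear representation of every hidden unit in polynomial time. The circuit and the input distribution are arbitrary. The trained network abstains with probability at most $\eps$ and is accurate on every input that it accepts. If pseudorandom functions exist, the second result fails without persistence, without the rank bound, and without discrete units.
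\end{abstract}

\section{Introduction}

The \emph{Minimum Description Length} (MDL) principle selects the model that gives the shortest two-part description of the data \cite{rissanen}. It does not say how to find that model, and for deep models the search is cryptographically hard in general \cite{kv}.

\emph{Predictive coding} (PC) suggests a way to search: each layer reduces its own prediction error, without backpropagation (BP) through the whole network \cite{rao}. In its self-supervised form, a layer predicts its own activity on a later or related view of the input \cite{oord,lowe,illing}. The hope is that these local improvements add up to a globally good hierarchy.

\textbf{From Local to Global Optimality: An Open Gap.}
Prada et al.\ \cite{prada} interpret PC sweeps as block-coordinate descent on a two-part code, ending at a blockwise optimum. They leave open how far that point is from the MDL optimum, and their polynomial-time claims for general nonconvex objectives stop at stationarity. Existing guarantees for learning deep hierarchies need supervision or special structure. Rivest and Sloan \cite{rivest}, and Daniely \cite{daniely} for residual networks, learn hierarchies of arbitrary depth from labels at every level. Other results treat supervised targets with staircase or decaying structure \cite{abbe,allenzhu}, random sparse networks \cite{abgm}, or trees \cite{mossel,ren}. Closest to our setting, Korchinski et al.\ \cite{korchinski} prove that predicting latents recovers a balanced and separated grammar without labels. Their tree is fixed, and its depth is logarithmic in the input length. Analyses of contrastive learning \cite{arora,haochen} allow general data but assume that the objective has been globally minimized. We know of no published guarantee without labels for worst-case circuits of polynomial depth.

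\textbf{This paper proves such a guarantee, together with a local-to-global principle for the two-part code.}
Here is a typical instance. Fix any circuit with gates of fan-in two, such as a block cipher with a secret key. The learner sees pairs of inputs that agree on one random gate and are otherwise independent. It is told neither the gate nor its value. A stack of identical PC layers, each trained once, learns to represent every gate in polynomial time.

\noindent\textbf{Summary of Contributions.}

\begin{tcolorbox}[colback=blue!4!white,colframe=blue!60!black,title=\textbf{Main Results}]
\begin{itemize}[leftmargin=*,label=$\star$]
\item \textbf{Local MDL Optima Are Global (Theorem~\ref{thm:landscape}).} For every blockwise optimal $\theta$ and every persistent threshold network $\theta^*$ of any depth,
\[
\boxed{\hat C(\theta)\le \hat C(\theta^*)+\mathrm{poly}(\text{model sizes},1/\gamma,\log N)\cdot N^{-1/4}}
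\]
where $\gamma$ measures persistence and $N$ is the sample size.
\item \textbf{One PC Sweep Suffices (Theorem~\ref{thm:sweep}).} For bounded-degree gates and polynomial rank, layerwise PC represents all hidden units in time polynomial in the depth. If these units account for the dependence between the views, it attains the optimal predictive codelength (Corollary~\ref{cor:code}).
\item \textbf{Sharpness (Section~\ref{sec:sharp}).} BP on raw next-view prediction can receive no signal from the same data. Each of the three structural hypotheses of Theorem~\ref{thm:sweep} is needed.
\end{itemize}
\end{tcolorbox}

\section{Background and Motivation}\label{sec:background}

\noindent\textbf{Minimum Description Length.}
A model $\theta$ with codelength $L(\theta)$ and empirical loss $\hat R(\theta)$ has two-part codelength $\hat C(\theta)=\hat R(\theta)+L(\theta)/N$ per example. Lengths are in nats.

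\medskip\noindent\textbf{Prediction Across Views.}
Let $\X=\{\pm1\}^n$. The data are independent pairs $(x_i,x_i')$ from a symmetric law $P$ on $\X^2$ with arbitrary marginal $\nu$. Write $\nu(u)=\E_\nu u$, and for any kernel $q$ on $\X^2$ write
\[
q(u\otimes v)=\sum_{x,x'}q(x,x')u(x)v(x').
\]
Let $k=P/(\nu\otimes\nu)$ be the likelihood ratio, and let $T$ be the operator on $L^2(\nu)$ with $\ip{u}{Tv}=P(u\otimes v)$. We assume throughout that $T$ is positive semidefinite, as it is whenever the views are i.i.d.\ given a hidden cause. Its eigenvalues, padded with zeros, are $1=\lambda_1\ge\lambda_2\ge\cdots$.

\begin{definition}[Persistence]
Let $0<\gamma\le1$. A function $Z:\X\to[-1,1]$ is \emph{$\gamma$-persistent} if
\[
P(u\otimes u)\ \ge\ \gamma\,\nu(uZ)^2\qquad\text{for every }u:\X\to\R .
\]
A $\{0,1\}$-valued network unit $z$ is called $\gamma$-persistent if $2z-1$ is.
\end{definition}

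Thus any feature correlated with $Z$ must predict itself a little. The constant $1$ is $1$-persistent, since $T1=1$. There are two basic examples.

\begin{itemize}[leftmargin=*]
\item \emph{Shared causes.} Let $Z_1,\dots,Z_s$ be $\pm1$-valued. Draw $x\sim\nu$ and an independent hidden set $\mathcal S\subseteq[s]$. Draw $x'$ from $\nu$ conditioned on $Z_g(x')=Z_g(x)$ for all $g\in\mathcal S$. Then $T=\E\,\Pi_{\mathcal S}$, where $\Pi_{\mathcal S}$ projects onto functions of the shared units. If $g\in\mathcal S$, then $\norm{\Pi_{\mathcal S}u}^2\ge\nu(uZ_g)^2$. So $Z_g$ is persistent with $\gamma=\Pr[g\in\mathcal S]$. If $|\mathcal S|\le j$ always, then $T$ has rank at most $(s+1)^j$, and $\norm{k}^2_{L^2(\nu\otimes\nu)}\le\operatorname{tr}T\le2^j$. Sharing one uniform unit gives $\gamma=1/s$ and rank at most $s+1$.
\item \emph{Slow dynamics.} Let $x,x'$ be a stationary reversible Markov process observed at lag $\tau$. Suppose that each unit is a combination of modes with decay rate at most $1$, and that at most $r$ modes have rate below $2$. Then the units are persistent with $\gamma=e^{-\tau}$, and $\lambda_{r+1}\le\gamma^2$.
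\end{itemize}

\noindent\textbf{Motivation.}
A local learner without labels faces two obstacles. It has no fixed target, and deep units that it cannot yet compute contaminate all its statistics. Persistence helps here, because it is an inequality that survives restriction to any set of features. The second obstacle is that estimation errors can multiply from level to level. The learner cannot simply round them away, since it never learns which directions of its representation are units. Our proofs show that it does not need to know.

Several ingredients are classical. Stacking expansion, whitening and projection is hierarchical slow feature analysis \cite{sfa}; see also \cite{livni}. Signal restoration is due to von Neumann \cite{vn}, abstention in hierarchical learning to \cite{rivest}, and removal of outliers after whitening to \cite{bfkv}. That an unimprovable model passes simple tests underlies regularity lemmas \cite{fk,ttv} and multicalibration \cite{blasiok}. Checking a deep computation gate by gate goes back to Cook \cite{cook}.

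\section{Theoretical Foundation: Global Optimality via Local Tests}

A \emph{network} is a list $h=(h_1,\dots,h_m)$ of $\{0,1\}$-valued units on $\X$. It starts with the constant $1$ and the $n$ input bits. Each remaining, \emph{hidden}, unit is a linear threshold function of earlier units, with arbitrary weights and fan-in. A \emph{model} $\theta=(h,M)$ adds an integer coupling matrix $M$ such that
\[
\pi_\theta(x,x')=h(x)^\top Mh(x')
\]
is nonnegative and not identically zero. The entry $M_{ij}$ says how strongly unit $i$ in one view predicts unit $j$ in the other. The model codes pairs with $q_\theta=\pi_\theta/\sum\pi_\theta$.

Let $b\ge1$ be the least integer with $|M_{ij}|<2^b$ for all $i,j$. There are at most $2^{m^2}$ threshold functions of fewer than $m$ given bits \cite{cover}. Hence
\[
L(\theta)=L(m,b):=\bigl(m+b+m^3+m^2(b+1)\bigr)\ln2
\]
satisfies $\sum_\theta e^{-L(\theta)}\le1$. The empirical loss is $\hat R(\theta)=-\frac1N\sum_i\ln q_\theta(x_i,x_i')$. To code new data we add an escape symbol:
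\[
\bar\ell_\theta=-\ln\frac{Nq_\theta+4^{-n}}{N+1},\qquad R(\theta)=\E_P\,\bar\ell_\theta,\qquad \lmax=\ln\bigl((N+1)4^n\bigr).
\]
Note that $0\le\bar\ell_\theta\le\lmax$ and $\bar\ell_\theta\le-\ln q_\theta+1/N$. We write $\hat P$ for the empirical law.

\begin{definition}[Blockwise Optimality]
A \emph{block of depth $j$} on $h$ is a possibly empty set of new threshold units in $j$ layers, each reading $h$ and the lower new layers. A model $\theta=(h,M)$ is \emph{blockwise optimal} if $\hat C(\theta)\le\hat C(\theta')$ for every model $\theta'$ whose network is $h$ extended by a block of depth at most four.
\end{definition}

The move in \cite{prada} refits an existing layer. Ours adds a shallow block and refits the couplings, leaving all existing units fixed.

\begin{lemma}[Occam Bound]\label{lem:occam}
With probability at least $1-\delta$, for every model $\theta$ and every function $f$ among $\bar\ell_\theta/\lmax$ and the products $h_i(x)h_j(x')$,
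\[
|\hat P(f)-P(f)|\le\sqrt{\bigl(L(\theta)+\ln(1/\delta)\bigr)/N}.
\]
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to each of these $[0,1]$-valued functions with failure probability $\delta e^{-L(\theta)}/(m^2+1)$, and use $\ln(2m^2+2)\le L(\theta)$.\footnote{The faster $1/N$ rate stated in \cite[Lemma~2]{prada} omits the variance term of Bernstein's inequality. We do not use it.}
\end{proof}

The next lemma is the heart of the first theorem. Let $\mathcal A_s(h)$ be the finite set of functions that occur as a unit in some block on $h$ of depth at most three with at most $3s+1$ units.

\begin{lemma}[Shallow Agreement Reveals Deep Units]\label{lem:decode}
Let $q(x,x')=\omega(x)\ip{h(x)}{\psi(x')}$, where $\omega\ge0$ and $\psi:\X\to\R^m$. Suppose that, for some $\Delta>0$,
\[
|P(u\otimes v)-q(u\otimes v)|\le\Delta\qquad\text{for all }u,v\in\mathcal A_s(h).
\]
Let $z_1,\dots,z_s$ be the hidden units of any network, and suppose that all are $\gamma$-persistent. Then there are threshold functions $\tilde z_1,\dots,\tilde z_s$ of $h$ with
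\[
\nu(\tilde z\ne z)\le2s\sqrt{\Delta/\gamma}.
\]
Moreover, there are $2s$ threshold functions of $(x,\tilde z)$ that all vanish exactly when $\tilde z(x)=z(x)$.
\end{lemma}

\begin{proof}\;
\begin{enumerate}[label=(\roman*)]
\item \textbf{A linear substitute for each unit.}
Let $\mathcal K$ be the convex hull of $\pm\mathcal A_s(h)$. By bilinearity the hypothesis extends to $u,v\in\mathcal K$. Put $Z_g=2z_g-1$ and $\beta=1/(2\sqrt{\gamma\Delta})$, and consider the payoff
\[
\Psi(u,v)=\nu(uZ_g)-\beta\,q(u\otimes v),\qquad u,v\in\mathcal K .
\]
Persistence gives
\[
\Psi(u,u)\le\nu(uZ_g)-\beta\gamma\,\nu(uZ_g)^2+\beta\Delta\le\frac1{4\beta\gamma}+\beta\Delta=\sqrt{\Delta/\gamma}.
\]
The payoff is affine in each argument, and $\mathcal K$ is a polytope. By the minimax theorem, a single $v_g\in\mathcal K$ satisfies $\Psi(u,v_g)\le\sqrt{\Delta/\gamma}$ for all $u\in\mathcal K$. Put $c_g=\beta\sum_{x'}\psi(x')v_g(x')$ and $f_g=\omega\ip{h}{c_g}$. Since $\mathcal K=-\mathcal K$,
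\begin{equation}\label{eq:substitute}
\Bigl|\nu(uZ_g)-\sum_xf_g(x)u(x)\Bigr|\le\sqrt{\Delta/\gamma}\qquad\text{for all }u\in\mathcal A_s(h).
\end{equation}
Define $\tilde z_g=\mathbf 1[\ip{h}{c_g}>0]$.

\item \textbf{Local checks.}
Write $z_g=G_g(x,z_{<g})$ with $G_g$ a threshold function, and set
\[
e_g^+=G_g(x,\tilde z_{<g})\,(1-\tilde z_g),\qquad e_g^-=\bigl(1-G_g(x,\tilde z_{<g})\bigr)\,\tilde z_g .
\]
Each is the conjunction of a threshold function and a literal. Giving the literal a large weight shows that each is a threshold function of $(x,\tilde z)$. By induction on $g$, the checks $e_j^\pm$ with $j\le g$ all vanish exactly when $\tilde z_{\le g}=z_{\le g}$.

\item \textbf{The first error is a shallow test.}
The conjunction
\[
u_g^\pm=e_g^\pm\prod_{j<g}(1-e_j^+)(1-e_j^-)
\]
belongs to $\mathcal A_s(h)$, whatever the depth of $z_g$. Where $u_g^+=1$, the earlier units are decoded correctly, so $Z_g=1$ while $f_g\le0$. Where $u_g^-=1$, we have $Z_g=-1$ and $f_g\ge0$. Thus \eqref{eq:substitute} gives $\nu(u_g^\pm)\le\sqrt{\Delta/\gamma}$. These $2s$ events cover $\{\tilde z\ne z\}$.\qedhere
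\end{enumerate}
\end{proof}

\subsection{From Local Tests to Global Codelength: The MDL Optimality Bound}

An Occam bound compares a model's risk with its own training loss. For a blockwise optimal model we can compare it with the risk of the best persistent network.

\begin{theorem}[No Spurious Blockwise MDL Optima]\label{thm:landscape}
With probability at least $1-\delta$, the following holds for every blockwise optimal model $\theta$, with $m$ units and precision $b$, and every model $\theta^*$ with precision $b^*$ and $s\ge1$ hidden units, all $\gamma$-persistent. Put
\[
\bar m=3m+6s+2,\qquad \bar b=b+b^*+2n+\lceil\log_2(N\bar m^2)\rceil,
\]
\[
\rho=\sqrt{\frac{L(\bar m,\bar b)+\ln(1/\delta)}{N}},\qquad \eps_N=s\sqrt{\rho/\gamma}.
\]
If $\rho\le1/4$, then
\[
\hat C(\theta)\le\hat C(\theta^*)+10\,\lmax\,\eps_N,\qquad R(\theta)\le R(\theta^*)+12\,\lmax\,\eps_N .
\]
Moreover, outside one set of $\nu$-measure at most $4\eps_N$, every hidden unit of $\theta^*$ equals a threshold function of the units of $\theta$.
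\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:occam}, and note that $1/N\le\rho^2$. Refitting the couplings can produce the uniform code, so $\hat R(\theta)$ is finite.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A failed test would shorten the code.}
Fix $u,v\in\mathcal A_s(h)$ and let $\eta=\lceil N\rho\rceil/N\in[\rho,2\rho]$. Add the blocks that compute $u$ and $v$, and then the conjunctions $h_iu$ and $h_iv$ for all $i$. This block has depth at most four. For either sign, it supports a model $\theta'$ with
\[
\pi_{\theta'}(x,x')=N\pi_\theta(x,x')\bigl(1\pm\eta\,u(x)v(x')\bigr)
\]
and $L(\theta')\le L(\bar m,\bar b)$. Use blockwise optimality and $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$ to get
\[
\rho^2\ \ge\ \hat R(\theta)-\hat R(\theta')\ \ge\ \pm\eta\,(\hat P-q_\theta)(u\otimes v)-\eta^2 .
\]
Hence $|(\hat P-q_\theta)(u\otimes v)|\le3\rho$. Lemma~\ref{lem:occam}, applied to $\theta'$, gives $|(P-q_\theta)(u\otimes v)|\le4\rho$.

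\item \textbf{Decoding.}
Lemma~\ref{lem:decode} applies to $q_\theta$ with $\Delta=4\rho$. It gives decoders $\tilde z$ for the hidden units $z$ of $\theta^*$. The indicator $a=\mathbf 1[\tilde z=z]$ satisfies $\nu(a=0)\le4\eps_N$, which is the last claim.

\item \textbf{The competitor is now one block away.}
Add a layer of decoders and a layer of checks. Then add $a$ and its products with the input bits and the decoders. These products are conjunctions of literals, and they equal $a\,h^*$, where $h^*$ is the network of $\theta^*$. We obtain a model $\theta''$ with
\[
\pi_{\theta''}(x,x')=N4^n\,\pi_{\theta^*}(x,x')\,a(x)a(x')+\textstyle\sum\pi_{\theta^*}.
\]
Since $\sum\pi_{\theta^*}<4^n\bar m^22^{b^*}$, we have $L(\theta'')\le L(\bar m,\bar b)$. The total weight of $\pi_{\theta''}$ is at most $(N+1)4^n\sum\pi_{\theta^*}$. Therefore $-\ln q_{\theta''}$ is at most $\bar\ell_{\theta^*}$ where $a(x)a(x')=1$, and at most $\lmax$ elsewhere. By Lemma~\ref{lem:occam}, the second case has empirical frequency at most $8\eps_N+\rho\le9\eps_N$. So
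\[
\hat C(\theta)\le\hat C(\theta'')\le\hat P(\bar\ell_{\theta^*})+9\,\lmax\,\eps_N+\rho^2 .
\]

\item \textbf{Conclusion.}
The first claim follows from $\hat P(\bar\ell_{\theta^*})\le\hat R(\theta^*)+1/N$ and $2\rho^2\le\eps_N$. For the second, Lemma~\ref{lem:occam} gives
\[
R(\theta)\le\hat C(\theta)+1/N+\lmax\rho,\qquad \hat P(\bar\ell_{\theta^*})\le R(\theta^*)+\lmax\rho.\qedhere
\]
\end{enumerate}
\end{proof}

\paragraph{Interpretation.}
The depth of $\theta^*$ does not appear in the bound. No margin, fan-in or rank condition is needed, and $\theta$ may have been obtained in any way, including BP. If $P=q_{\theta^*}$, then $R(\theta^*)$ is within $1/N$ of the entropy of $P$. Every blockwise optimum of moderate size is then nearly optimal among \emph{all} codes. This covers any threshold network with uniform inputs and one uniformly shared unit, where clearing denominators gives $b^*=O(sn)$.

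Step (i) may triple the size of the network. For the quadratic prediction loss, growth is additive and polynomially many blocks suffice.

\begin{corollary}[Short Descent Paths]\label{cor:path}
Fix $s$, $\gamma$ and $\eps>0$, with norms taken in $L^2(\nu\otimes\nu)$. From any network $h$, exact search over blocks of depth three for the population loss $\norm{k-h(x)^\top Mh(x')}^2$, with $M$ real, reaches the following state after adding at most $16\norm{k}^2s^4/(\gamma^2\eps^4)$ blocks of at most $6s+2$ units. For every network with $s$ hidden units, all $\gamma$-persistent, these units are threshold functions of the learned units outside a set of measure $\eps$.
\end{corollary}
(The procedure and proof are in Appendix~\ref{app:path}.)

\subsection{Polynomial-Time Learning via Layerwise Predictive Coding}

Searching over threshold blocks may itself be intractable. We now replace that search by least squares.

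\begin{definition}[Hierarchy]
Let $d,B\ge1$. A \emph{$(d,B)$-hierarchy of depth $J$} is a family of units $Z:\X\to\{\pm1\}$ arranged in $J$ levels. Each unit is a multilinear polynomial in the inputs and the units of lower levels, with degree at most $d$ and absolute coefficient sum at most $B$.
\end{definition}

Every circuit of fan-in two is a $(2,2)$-hierarchy. Networks of $d$-input lookup tables over an alphabet of size $v$, written in one-hot form, are $(d,2v^d+1)$-hierarchies.

Layer $l$ of the learner outputs an activity vector $h_l(x)\in\R^r$ and a bit $a_l(x)$, where $a_l=0$ means that it abstains. Start with $h_0=0$ and $a_0=1$, and put $D=(1+n+r)^{d+2}$.

\begin{tcolorbox}[colback=red!3,colframe=red!60!black,title=One Predictive Coding Sweep]
For $l=1,\dots,J$, draw $N$ fresh pairs and do the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Expand.} Set $\Phi(x)=a_{l-1}(x)\,\bigl(1,x,h_{l-1}(x)\bigr)^{\otimes(d+2)}\in\R^D$.
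\item \textbf{Whiten.} Set $S=\frac1N\sum_i\Phi(x_i)\Phi(x_i)^\top+\mu I$ and $\phi=S^{-1/2}\Phi$.
\item \textbf{Predict.} Over matrices $W$ of rank at most $r$, minimize
\[
\hat C_l(W)=\underbrace{\frac1N\sum_i\norm{\phi(x_i')-W\Phi(x_i)}^2}_{\text{prediction error}}+\underbrace{\mu\norm{W}_F^2}_{\text{Gaussian prior}} .
\]
\item \textbf{Transmit.} Choose $U\in\R^{r\times D}$ with orthonormal rows whose span contains the rows of $WS^{1/2}$. Set
\[
a_l=a_{l-1}\mathbf 1\bigl[\norm{\phi}\le\Lambda\bigr],\qquad h_l=a_l\,U\phi .
\]
\end{enumerate}
\end{tcolorbox}

Up to scale, $\hat C_l$ is the two-part objective of the vector-valued PC module in \cite[Appendix~B.2]{prada} after its value node has relaxed. We add a bottleneck and use the layer's own features on the other view as the target. No layer receives a signal from a later layer.

The two extra degrees in the expansion allow errors to be corrected.

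\begin{lemma}[Restoring Polynomial]\label{lem:restore}
Let $p$ be multilinear, with degree at most $d$ and absolute coefficient sum at most $B$. There is a polynomial $\tilde p$, with degree at most $d+2$ and absolute coefficient sum at most $(d+1)B$, such that
\[
|\tilde p(y)-p(z)|\le4Bd^2t^2
\]
whenever $z$ is a sign vector and $\norm{y-z}_\infty\le t\le1/d$.
\end{lemma}

\begin{proof}
Replace each monomial $\prod_{i\in I}y_i$ by $\bigl(1-\frac12\sum_{i\in I}(y_i^2-1)\bigr)\prod_{i\in I}y_i$. This gives the degree and coefficient bounds. Write $y_i=z_i(1+\epsilon_i)$ and $\sigma=\sum_{i\in I}\epsilon_i$. The new term equals $\prod_{i\in I}z_i$ times
\[
(1+\sigma+\rho_1)(1-\sigma-\rho_2)=1-\sigma^2+\rho_1(1-\sigma-\rho_2)-\rho_2(1+\sigma).
\]
Here $|\sigma|\le dt\le1$, $|\rho_1|\le e^{dt}-1-dt\le(dt)^2$ and $0\le\rho_2\le(dt)^2/2$. So this factor is within $4(dt)^2$ of $1$.
\end{proof}

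Given $\gamma,\eps,\delta\in(0,1]$, set
\begin{gather*}
\Lambda=\sqrt{JD/\eps},\qquad t=\frac{\eps}{16Bd^2\Lambda},\qquad \eta=\frac{t}{4\Lambda},\qquad
\mu=\frac{\eta^2}{4(d+1)^2B^2},\\
\xi=\frac{\gamma\eta^2}{4\sqrt D},\qquad \Omega=(1+n+\Lambda^2)^{d+2},\qquad
N=\Bigl\lceil\frac{2J\Omega^2}{\delta\mu^2\xi^2}\Bigr\rceil .
\end{gather*}
For fixed $d$, both $N$ and $1/\xi$ are polynomial in $n,r,J,B,1/\gamma,1/\eps,1/\delta$.

\begin{theorem}[One Sweep Learns Every Persistent Hierarchy]\label{thm:sweep}
Suppose that $\lambda_{r+1}\le\xi$, as holds if $T$ has rank at most $r$. Run the sweep, minimizing each $\hat C_l$ to within $\xi^2$. With probability at least $1-\delta$:
\begin{enumerate}[label=(\alph*)]
\item $\nu(a_J=0)\le\eps$.
\item For every $(d,B)$-hierarchy of depth at most $J$ whose units are $\gamma$-persistent, and every unit $Z$ in it, there is $w_Z\in\R^r$ with $\norm{w_Z}\le1$ and
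\[
|\ip{w_Z}{h_J(x)}-Z(x)|\le t\le\eps\qquad\text{for every }x\in\X\text{ with }a_J(x)=1 .
\]
\end{enumerate}
An exact sweep takes $O(JND^2)$ arithmetic operations and $2J$ singular value decompositions of order $D$.
\end{theorem}

\begin{proof}\;
\begin{enumerate}[label=(\roman*)]
\item \textbf{Sampling.}
Fix $l$ and condition on the earlier layers. Let
\[
\Sigma=\E_\nu[\Phi\Phi^\top],\qquad \Gamma=\E_P[\Phi(x')\Phi(x)^\top],
\]
with empirical versions $\hat\Sigma,\hat\Gamma$. Since $\norm{h_{l-1}}\le\Lambda$, we have $\norm{\Phi}^2\le\Omega$. Each estimate therefore has mean squared Frobenius error at most $\Omega^2/N$. By Markov's inequality, with probability at least $1-\delta$ both errors are at most $\mu\xi$ at every layer. The rest of the proof is deterministic on this event.

\item \textbf{Whitening and abstention.}
As $\xi\le1$, we have $0\preceq S-\Sigma\preceq2\mu I$, so $\E_\nu[\phi\phi^\top]\preceq I$. Thus $v\mapsto\ip{v}{\phi}$ is a contraction from $\R^D$ to $L^2(\nu)$. Taking adjoints,
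\begin{equation}\label{eq:bessel}
\norm{\E_\nu[f\phi]}\le\norm{f}_{L^2(\nu)}\qquad\text{for all }f .
\end{equation}
Also $\nu(\norm{\phi}>\Lambda)\le D/\Lambda^2=\eps/J$. Summing over layers proves (a).

\item \textbf{The bottleneck keeps every persistent direction.}
Let $A=S^{-1/2}\Gamma S^{-1/2}$ and $\hat A=S^{-1/2}\hat\Gamma S^{-1/2}$, so that $\norm{\hat A-A}\le\xi$. Expanding the square gives
\[
\hat C_l(W)=\norm{WS^{1/2}-\hat A}_F^2+\text{const}.
\]
A truncated singular value decomposition is therefore an exact minimizer, which gives the operation count.

The matrix $A$ is $T$ composed with the contraction in (ii) and its adjoint. Hence $\sigma_{r+1}(A)\le\lambda_{r+1}\le\xi$ and $\sigma_{r+1}(\hat A)\le2\xi$. Put $Q=I-U^\top U$. Since $WS^{1/2}Q=0$,
\[
\norm{\hat AQ}_F^2\le\norm{\hat A-WS^{1/2}}_F^2\le4D\xi^2+\xi^2,
\qquad\text{so}\qquad \norm{AQ}\le4\sqrt D\,\xi=\gamma\eta^2 .
\]
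For a $\gamma$-persistent $Z$, put $y_Z=\E_\nu[Z\phi]$ and $v=Qy_Z$. Apply persistence to $u=\ip{v}{\phi}$:
\[
\gamma\norm{v}^4=\gamma\ip{v}{y_Z}^2\le v^\top Av\le\gamma\eta^2\norm{v}^2 .
\]
Thus $\norm{Qy_Z}\le\eta$. Define $w_Z=Uy_Z$, which has norm at most $1$ by \eqref{eq:bessel}.

\item \textbf{The expansion contains a more accurate copy of each unit.}
We prove by induction that the bound in (b) holds at layer $l$ for all units of level at most $l$. There is nothing to prove for $l=0$. Let $Z$ have level at most $l$ and defining polynomial $p$. On $\{a_{l-1}=1\}$, each argument of $p$ is within $t$ of a linear form in $(1,x,h_{l-1})$ with coefficient norm at most $1$. Substitute these forms into $\tilde p$ from Lemma~\ref{lem:restore}.

Any product of at most $d+2$ such forms is a linear form in $(1,x,h_{l-1})^{\otimes(d+2)}$ with coefficient norm at most $1$. So, on all of $\X$,
\[
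a_{l-1}Z=\ip{c}{\Phi}+e,\qquad \norm{c}\le(d+1)B,\qquad |e|\le4Bd^2t^2 .
\]

\item \textbf{The error does not grow.}
Since $\phi$ vanishes where $a_{l-1}=0$, we have $y_Z=S^{-1/2}\Sigma c+\E_\nu[e\phi]$. By \eqref{eq:bessel},
\begin{align*}
\norm{y_Z-S^{1/2}c}&\le\norm{S^{-1/2}(S-\Sigma)c}+4Bd^2t^2\\
&\le2\sqrt\mu\,(d+1)B+4Bd^2t^2=\eta+4Bd^2t^2 .
\end{align*}
If $a_l(x)=1$, then $\norm{\phi(x)}\le\Lambda$ and
\[
\ip{w_Z}{h_l(x)}-Z(x)=\ip{y_Z-S^{1/2}c}{\phi(x)}-\ip{Qy_Z}{\phi(x)}-e(x).
\]
In absolute value this is at most $2\Lambda\eta+8Bd^2\Lambda t^2=t/2+\eps t/2\le t$. This completes the induction.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Implication.}
Projection can enlarge a pointwise error by the factor $\Lambda$, but restoration squares that error first. The same tolerance $t$ therefore holds at every depth. Only the existence of $\tilde p$ matters: the learner never constructs it.

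Part (b) holds even for adversarial inputs outside the support of $\nu$. On any input, the network either abstains or represents all units accurately. It also makes labels cheap. On accepted inputs each unit is a halfspace in $\R^r$. It can therefore be learned to error $2\eps$ by linear programming from $O\bigl((r\log(2/\eps)+\log(1/\delta))/\eps\bigr)$ labeled examples \cite{behw}.

Both examples of Section~\ref{sec:background} are covered. With a bounded number of shared units, the rank is polynomial. For slow dynamics, $\xi/\gamma$ does not depend on $\gamma$, so a logarithmic lag gives $\gamma^2\le\xi$ with $1/\gamma$ polynomial.

\subsection{Convergence to the Optimal Predictive Code}

When the hierarchy accounts for the dependence between the views, the last layer also supplies an optimal predictor. Let $U$ and $\hat A$ be its matrices from the proof above, and set
\[
\hat k(x,x')=h_J(x')^\top U\hat AU^\top h_J(x).
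\]

\begin{corollary}[Globally Optimal Predictive Codelength]\label{cor:code}
In Theorem~\ref{thm:sweep}, suppose also that $k(x,x')=\sum_{g,j}M^*_{gj}Z_g(x)Z_j(x')$ for units of a hierarchy as in (b), with the constant allowed, and that $\sum_{g,j}|M^*_{gj}|\le K$. Let $\tilde k=\hat k+4Kt$ when both views are accepted, and $\tilde k=K$ otherwise. On the event of the theorem, the code $\hat q(x'\mid x)\propto\nu(x')\tilde k(x,x')$ satisfies
\[
\E_P\bigl[-\ln\hat q(x'\mid x)\bigr]\le H(x'\mid x)+10K\eps .
\]
\end{corollary}
(The proof is in Appendix~\ref{app:code}.)

Relative to coding $x'$ with its marginal, the sweep thus saves the full mutual information between the views, up to $10K\eps$. No model of any size saves more than the mutual information.

\section{Sharpness: What Each Hypothesis Is For}\label{sec:sharp}

Proofs for this section are in Appendix~\ref{app:sharp}.

\subsection{Predicting Inputs Is Not Enough}

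Each layer of the sweep predicts learned features. The usual end-to-end alternative predicts the raw coordinates of the other view.

\begin{proposition}[Raw Prediction Can Carry No Signal]\label{prop:raw}
Let $n\ge4$ be even and let $\nu$ be uniform. Choose a uniformly random secret sequence $i_1,\dots,i_{n/2}$ of distinct coordinates. Put $Z_g=x_{i_1}\cdots x_{i_{g+1}}$ for $1\le g\le s=n/2-1$, and share one uniform unit. Theorem~\ref{thm:sweep} applies to this source. However, for every predictor $f$ and all losses $\ell_j$, the objective
\[
\E_P\sum_j\ell_j\bigl(f(x),x_j'\bigr)
\]
does not depend on the secret. Any $r$ features obtained from values or gradients of such objectives linearly explain, in expectation, at most a fraction $r/\binom n{n/2}$ of the variance of $Z_s$.
\end{proposition}

\subsection{Persistence, Rank and Discreteness Are All Needed}

A pseudorandom function $F:\X\to\{\pm1\}$ has polynomial-size circuits, yet no polynomial-time algorithm with oracle access distinguishes it from a random function with non-negligible advantage \cite{ggm}.

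\begin{proposition}[Cryptographic Barriers]\label{prop:crypto}
Let $F$ be pseudorandom and let $\nu$ be uniform. In each case below there is a pair law, and a polynomial-size hierarchy with $d=B=2$ and top unit $F$, that have the stated properties:
\begin{enumerate}[label=(\alph*)]
\item The rank is at most $2$ and the top unit is $1$-persistent. Lower units need not be persistent.
\item All units are $1$-persistent. The rank is unrestricted.
\item All units are $1/\mathrm{poly}(n)$-persistent and the rank is polynomial. Units take values in $[-1,1]$ instead of $\{\pm1\}$.
\end{enumerate}
In each case, no polynomial-time learner given both pairs and labeled examples $(x,F(x))$ predicts $F$ to error $1/4$ with probability $2/3$.
\end{proposition}

In particular, labels alone do not let BP, or any other efficient method, learn all the targets that become learnable after one unlabeled PC sweep.

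\section{Discussion and Conclusion}

Local compression can find a globally optimal deep model when each hidden unit leaves a weak trace in the dependence between views. Depth does not create spurious optima, because the first error in a deep computation can be detected by a shallow test. Depth also does not force errors to grow, because a low-degree expansion already contains a correction for every discrete unit. For persistent sources, this supplies the step from blockwise to global MDL optimality that \cite{prada} leaves open.

\paragraph{Limitations and Future Work.}
Our results concern prediction across views. They do not cover the clamped supervised PC energy with iterative inference through all layers. Persistence is an assumption on the source, and we have not tested it on natural data. Theorem~\ref{thm:landscape} is informative only for models whose size is a small power of $N$, and its neighborhoods need not be efficiently searchable. The exponents in Theorem~\ref{thm:sweep} are far from practical. We do not know whether polynomial time is possible for threshold units of unbounded fan-in, or with only a bound on $\norm{k}$ in place of the rank condition.

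\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:path}}\label{app:path}

We use the energy decrement of \cite{fk}. Set $\Delta=\gamma\eps^2/(4s^2)$ and start from the predictor $\kappa=0$. While some $u,v\in\mathcal A_s(h)$ have $|\ip{k-\kappa}{u\otimes v}|>\Delta$, add their two blocks to $h$ side by side. Then add $\pm\Delta\,u\otimes v$ to $\kappa$, with the sign of the inner product.

Since $\norm{u\otimes v}\le1$, each step lowers $\norm{k-\kappa}^2$ by at least $\Delta^2$. The process stops within $\norm{k}^2/\Delta^2$ steps. At that point $q(x,x')=\nu(x)\nu(x')\kappa(x,x')$ meets the hypothesis of Lemma~\ref{lem:decode}, which gives error at most $2s\sqrt{\Delta/\gamma}=\eps$.\qed

\subsection{Proof of Corollary~\ref{cor:code}}\label{app:code}

At the last layer, $A=\sum_{g,j}M^*_{gj}\,y_{Z_j}y_{Z_g}^\top$. Since $w_Z=Uy_Z$,
\[
h_J(x')^\top UAU^\top h_J(x)=\sum_{g,j}M^*_{gj}\ip{w_{Z_g}}{h_J(x)}\ip{w_{Z_j}}{h_J(x')}.
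\]
On accepted pairs this is within $3Kt$ of $k$. Replacing $A$ by $\hat A$ changes it by at most $\Lambda^2\xi\le t$. Also $k\le K$, and $K\ge1$ because $k$ has mean one. Thus $|\hat k-k|\le4Kt$ on accepted pairs. It follows that $\tilde k\ge k$ on the support of $\nu\otimes\nu$, and
\[
\E_{\nu\otimes\nu}\tilde k\le1+8Kt+2K\eps\le1+10K\eps .
\]
Let $\zeta(x)=\E_{x'\sim\nu}\tilde k(x,x')$. By Jensen's inequality, the excess codelength is
\[
\E_P\ln\frac{k\,\zeta(x)}{\tilde k}\le\E_\nu\ln\zeta\le\ln\E_\nu\zeta\le10K\eps .
\]
This is the claim.\qed

\section{Additional Proofs}\label{app:sharp}

\subsection{Proof of Proposition~\ref{prop:raw}}

The units form a $(2,1)$-hierarchy, and $k(x,x')=1+\frac1s\sum_gZ_g(x)Z_g(x')$. Every $Z_g$ is a parity of at least two bits, so $\E[x_j'\mid x]=0$ for every $j$. Hence $(x,x_j')$ is uniform whatever the secret, and the objective does not depend on the secret.

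The resulting features are therefore independent of $Z_s$, which is uniform over $\binom n{n/2}$ orthonormal parities. By Bessel's inequality, the squared projections of these parities onto a space of dimension $r$ sum to at most $r$.\qed

\subsection{Proof of Proposition~\ref{prop:crypto}}

It suffices to simulate the pairs, up to negligible error, from an oracle for $F$. A successful learner, tested on $n$ fresh inputs, would then distinguish $F$ from a random function. We use that $\nu(F)^2$ has negligible expectation over the key. Indeed, this expectation equals $\E[F(x)F(x')]$ for independent uniform inputs, which two oracle calls can test.

\begin{enumerate}[label=(\alph*)]
\item Share only the top unit. Given $x$, sample $x'$ until $F(x')=F(x)$, stopping after $n$ attempts. Failure has negligible probability.

\item Take $x'=x$. Then $T$ is the identity, and every unit is $1$-persistent by Cauchy--Schwarz.

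\item We run a fan-in-two circuit for $F$ at amplitude $\alpha=2^{-n}$. Repeated halving produces the units $\alpha x_i$ and two copies of the constant $\alpha$. Write a gate as $Z=c_0+c_1Z'+c_2Z''+c_3Z'Z''$ with $\sum_i|c_i|\le2$. Then
\[
\alpha^2Z=c_0\,\alpha\cdot\alpha+c_1\,\alpha(\alpha Z')+c_2\,\alpha(\alpha Z'')+c_3(\alpha Z')(\alpha Z'')
\]
is an allowed unit, and $n$ doublings produce $\alpha Z$. At the top, $n$ further doublings produce $F$.

Call all these units $Y_1,\dots,Y_s$, put $\bar Y_g=Y_g-\nu(Y_g)$, and set
\[
k(x,x')=1+\frac1{4s}\sum_g\bar Y_g(x)\bar Y_g(x')\ \ge0 .
\]
This defines a pair law with uniform marginals and rank at most $s+1$. Each unit is $1/(8s)$-persistent, because
\[
\nu(uY_g)^2\le2\nu(u)^2+2\nu(u\bar Y_g)^2\le8s\,P(u\otimes u).
\]
Each $Y_g$ is a constant, a known multiple of an input bit or of $F$, or bounded by $\alpha$. Delete the terms of the last kind and replace $\nu(F)$ by zero. This changes $k$ by $O(\alpha^2+|\nu(F)|)$. The resulting kernel takes values in $[3/4,5/4]$ and can be evaluated with two oracle calls. Rejection sampling from it simulates the pairs with negligible error.\qed
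\end{enumerate}

\end{document}
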